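\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\LH}{L_{\mathcal{H}}}
\newcommand{\rnc}{\rho_{\mathrm{nc}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{A Short Analysis of Stochastic Hamiltonian\\ Gradient Methods for Smooth Games}
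\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic Hamiltonian methods solve a smooth game by minimizing the squared norm of its vector field. Loizou et al.\ (2020) showed that they converge on unconstrained bilinear and ``sufficiently bilinear'' games, and that variance reduction makes the rate linear. We give a short, self-contained proof. For the linear rate on sufficiently bilinear games, one triangle inequality replaces the tuned Lyapunov function of earlier analyses, and the determinant and trace of a $2\times2$ matrix replace an eigenvalue lemma for block matrices. With the original step-sizes, the contraction per restart improves from $1/2$ to $1/4$, and the same inequality shows that restarts are unnecessary. We also prove the other five convergence theorems of that paper. One of them is false with its printed step-size; we give a counterexample and prove the corrected statement.
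\end{abstract}

\section{Introduction}

A \emph{stochastic smooth game} is a problem of the form
\begin{equation}\label{game}
\min_{x_1\in\R^{d_1}}\max_{x_2\in\R^{d_2}}\; g(x_1,x_2)=\frac1n\sum_{i=1}^n g_i(x_1,x_2),
\end{equation}
with twice continuously differentiable components $g_i$. Standard stochastic methods can diverge on \eqref{game} even when every $g_i$ is bilinear \citep{chavdarova}. Hamiltonian methods \citep{balduzzi,abernethy} instead descend on $\cH=\frac12\|\nabla g\|^2$.

\citet{loizou}, cited below as [L], analyzed stochastic Hamiltonian gradient descent (SHGD) and a variance reduced method (L-SVRHG). They obtained global non-asymptotic rates on an unbounded domain without strong monotonicity. Their result has six parts, covering three methods on two classes of games. We call the strongest part the \textbf{main theorem}: L-SVRHG with restart converges linearly on sufficiently bilinear games, which may be non-convex non-concave [L, Theorem 6.8 and Proposition 4.4].

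The original proof imports two results: an eigenvalue bound for block matrices \citep[Lemma H.2]{abernethy} and a Lyapunov analysis of non-convex loopless SVRG \citep[Theorem 5.1]{qian}. We use neither of them, nor any other convergence theorem. This paper contributes the following.
\begin{itemize}
\item \textbf{Variance reduction by a triangle inequality.} The noise of L-SVRHG is controlled by the gap between the iterate and its reference point. Apart from the push of the true gradient, this gap contracts in mean square. The triangle inequality therefore bounds the total noise by the total gradient, and the proof for plain gradient descent does the rest (Theorem~\ref{thm:main}, proved in Appendix~\ref{app:main}).
\item \textbf{A $2\times2$ proof of gradient domination.} The sufficiently bilinear condition says that a certain $2\times2$ matrix has positive determinant. The constant in the rate is that determinant divided by the trace (Proposition~\ref{prop:sb}).
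\item \textbf{Stronger conclusions.} Each restart contracts by $1/4$ instead of $1/2$. With the same step-sizes and no restart, the last iterate converges linearly (Theorem~\ref{thm:last}).
\item \textbf{All six parts.} The four SHGD theorems follow, with their printed constants, from one scalar recursion. The bilinear L-SVRHG theorem needs a corrected step-size. For these five parts we only condense known arguments.
\end{itemize}

\section{Further Related Work}

\citet{abernethy} introduced the sufficiently bilinear condition. They also observed that a lower bound on the singular values of the Jacobian gives the Polyak--{\L}ojasiewicz (PL) inequality for $\cH$. We keep this observation and shorten the proof of the lower bound. \citet{loizou21} recover the bilinear SHGD rates within an analysis of stochastic consensus optimization. They assume that $\cH$ is quasi-strongly convex and do not treat variance reduction.

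Loopless SVRG is due to \citet{hofmann} and \citet{kovalev}. The closest analyses to ours are those of \citet{qian} and \citet{li}. Like \citet{reddi}, who also use restarts under the PL condition, both add a multiple of the squared gap to the objective and show that the sum decreases. In \citet{qian} this takes the weight $3\gamma^2\LH\rnc/p$ and a second parameter $p/(3\gamma)$, in the notation below. Our proof has no auxiliary function and no parameter to choose. \citet{li} already obtain linear convergence without restart under the PL condition, so Theorem~\ref{thm:last} is a short proof of a known phenomenon, for the step-sizes of [L]. The recent short analysis of SAG and SAGA by \citet{zhu} also relies on a Lyapunov function.

Bounding the variance summed over an epoch is an idea found in \citet{allenzhu}. Comparing whole sequences in a norm, possibly with exponential weights, is the small-gain method of control theory, used in optimization by \citet{nedic} and \citet{hu}. What we add is the splitting \eqref{split}, which lets this method handle loopless SVRG in one step.

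Our proofs for SHGD follow \citet{gower19,gower21}, with the telescoping step-sizes that appear in \citet{karimi}. Our proof of Theorem~\ref{thm:bvr} follows \citet{kovalev} and \citet{qian}.

\section{Technical Preliminaries}

\subsection{Smooth Min-Max Optimization}

Write $x=(x_1,x_2)$, $\xi_i=(\nabla_{x_1}g_i,-\nabla_{x_2}g_i)$ and $\bJ_i=\nabla\xi_i$. Let $\xi$ and $\bJ$ be their averages over $i$. Then
\[
\cH=\tfrac12\|\xi\|^2=\frac1{n^2}\sum_{i,j}\cH_{i,j},\qquad
\cH_{i,j}=\tfrac12\langle\xi_i,\xi_j\rangle,\qquad \nabla\cH=\bJ^\top\xi .
\]
We assume that $\cX^*=\{x:\xi(x)=0\}$ is nonempty, fix $x^*\in\cX^*$, and write $\dist(x)$ for the distance from $x$ to $\cX^*$. In [L] the points of $\cX^*$ are also assumed to be min-max solutions. That assumption serves to interpret the bounds and plays no role in the proofs.

\subsection{Optimization Background}

We say that $\cH$ is \emph{$\LH$-smooth}, respectively \emph{$\mu$-PL}, if for all $x,y$,
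\begin{align}
\cH(y)&\le\cH(x)+\langle\nabla\cH(x),y-x\rangle+\tfrac{\LH}2\|y-x\|^2,\tag{S}\label{S}\\
\|\nabla\cH(x)\|^2&\ge2\mu\cH(x).\tag{PL}\label{PL}
\end{align}
Taking $y=x-\nabla\cH(x)/\LH$ in \eqref{S} gives $\|\nabla\cH\|^2\le2\LH\cH$. Hence $\mu\le\LH$ unless $\cH\equiv0$.

The methods use the unbiased estimator $\nabla\cH_v=n^{-2}\sum_{i,j}v_{i,j}\nabla\cH_{i,j}$, where the random weights $v_{i,j}$ have mean one and finite variance. This covers minibatches and importance sampling. The basic case is \emph{uniform sampling}, where $\nabla\cH_v=\nabla\cH_{i,j}=\frac12(\bJ_i^\top\xi_j+\bJ_j^\top\xi_i)$ for a uniformly random pair $(i,j)$. Put $\Var Z=\E\|Z-\E Z\|^2$ and $\sigma^2=\E\|\nabla\cH_v(x^*)\|^2$.

\begin{definition}[Sampling constants]
The \emph{expected smoothness} constant $\cL$, the \emph{expected residual} constant $\rho$, and its two-point version $\rnc$ are numbers such that, for all $x,y$,
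\begin{align}
D(x):=\E\|\nabla\cH_v(x)-\nabla\cH_v(x^*)\|^2&\le2\cL\,\cH(x),\tag{ES}\label{ES}\\
\Var\big(\nabla\cH_v(x)-\nabla\cH_v(x^*)\big)&\le2\rho\,\cH(x),\tag{ER}\label{ER}\\
\Var\big(\nabla\cH_v(x)-\nabla\cH_v(y)\big)&\le\rnc\|x-y\|^2.\tag{NC}\label{NC}
\end{align}
\end{definition}
These are the conditions of [L, Definitions 3.4 and 3.5, Appendix E.3]. Each theorem uses only one of them.

\section{Stochastic Games and Their Hamiltonians}

\subsection{Classes of Games}

\begin{definition}[Bilinear games]
The game is \emph{bilinear} if $g_i=x_1^\top b_i+x_1^\top\bA_ix_2+c_i^\top x_2$ and $\bA=\frac1n\sum_i\bA_i\neq0$. In this case $\mu$ and $\LH$ denote the squares of the smallest nonzero and the largest singular value of $\bA$.
\end{definition}

\begin{definition}[Sufficiently bilinear games]\label{def:sb}
Let $d_1=d_2$. Suppose that at every point the singular values of
\[
\bP=\nabla^2_{x_1x_1}g,\qquad \bQ=\nabla^2_{x_2x_2}g,\qquad \bB=\nabla^2_{x_1x_2}g
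\]
lie in $[\alpha,L]$, $[\beta,L]$ and $[\delta,\Delta]$ respectively, where $\alpha,\beta\ge0$ and $\delta>0$. The game is \emph{sufficiently bilinear} if \eqref{S} holds and
\begin{equation}\label{mu}
\mu:=\frac{(\delta^2+\alpha^2)(\delta^2+\beta^2)-4L^2\Delta^2}{2\delta^2+\alpha^2+\beta^2}>0 .
\end{equation}
\end{definition}

The block $\bB$ is also taken to be square in [L, Appendix D.2]. In place of \eqref{S}, [L] assumes
\begin{equation}\label{old}
\xi_i\text{ is $L_i$-Lipschitz},\qquad \bJ_i\text{ is $S_i$-Lipschitz},\qquad
\frac1n\sum_i\|\xi_i(x)\|<C\ \text{ for all }x .
\end{equation}
Proposition~\ref{prop:sb} shows that \eqref{old} implies \eqref{S} with the constant of [L], so our hypothesis is weaker. The weakening matters: no game satisfies both \eqref{mu} and \eqref{old}, whereas Definition~\ref{def:sb} admits non-convex non-concave games (Appendix~\ref{app:hyp}).

\subsection{Properties of the Hamiltonian}

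\begin{proposition}\label{prop:b}
A bilinear game satisfies \eqref{S}, \eqref{PL} and $2\cH(x)\ge\mu\dist^2(x)$. Moreover, if $G$ is a random vector with mean $\nabla\cH(x)$, then
\begin{equation}\label{stepdist}
\E\dist^2(x-\gamma G)\le\dist^2(x)-4\gamma\cH(x)+\gamma^2\E\|G\|^2 .
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:sb}
The singular value bounds of Definition~\ref{def:sb}, together with \eqref{mu}, imply \eqref{PL}. Conditions \eqref{old} imply \eqref{S} with $\LH=\bar SC+\bar L^2$, where $\bar S$ and $\bar L$ are the averages of the $S_i$ and the $L_i$.
\end{proposition}

\section{Stochastic Hamiltonian Gradient Methods}

Each method iterates $x^{k+1}=x^k-\gamma_kG^k$ and draws a fresh sample $v$ at every step.

\paragraph{SHGD.} Take $G^k=\nabla\cH_v(x^k)$. The step-size is either constant or follows the \emph{switching rule} with parameters $(\gamma,m)$:
\[
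\gamma_k=\gamma\quad\text{for }k\le m,\qquad\qquad \gamma_k=\frac{2k+1}{(k+1)^2\mu}\quad\text{for }k>m .
\]

\paragraph{L-SVRHG.} Fix $\gamma_k=\gamma>0$ and $p\in(0,1]$, start from $w^0=x^0$, and take
\[
G^k=\nabla\cH_v(x^k)-\nabla\cH_v(w^k)+\nabla\cH(w^k),\qquad
w^{k+1}=\begin{cases}x^k&\text{with probability }p,\\ w^k&\text{otherwise.}\end{cases}
\]
The coin is independent of the sample and of the past.

\paragraph{L-SVRHG with restart.} Given $y^t$, run $K$ steps of L-SVRHG from $x^0=w^0=y^t$, and choose $y^{t+1}$ uniformly among $x^0,\dots,x^K$.

\section{Convergence Analysis}

We state the results in the order of [L]. All proofs are in Appendices~\ref{app:props} and~\ref{app:thms}. The main theorem needs only Appendices~\ref{app:sb} and~\ref{app:main}.

\subsection{Stochastic Bilinear Games}

In this subsection the game is bilinear and \eqref{ES} holds. Following [L, Definition 3.1], the error is the distance to the nearest solution. It equals $\|x^k-x^*\|$ for one fixed $x^*$ when the solution is unique, and also under uniform sampling (Appendix~\ref{app:hyp}).

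\begin{theorem}[Constant step-size; {[L, Theorem 6.1]}]\label{thm:bc}
SHGD with $0<\gamma\le1/(2\cL)$ satisfies
\[
\E\dist^2(x^k)\le(1-\gamma\mu)^k\dist^2(x^0)+\frac{2\gamma\sigma^2}{\mu}.
\]
\end{theorem}

Switching to decreasing steps removes the noise floor.

\begin{theorem}[Switching rule; {[L, Theorem 6.3]}]\label{thm:bd}
Let $\cK=\cL/\mu$. SHGD with the switching rule $\gamma=1/(2\cL)$, $m=4\lceil\cK\rceil$ satisfies, for all $k\ge1$,
\[
\E\dist^2(x^k)\le\frac{8\sigma^2}{\mu^2k}+\frac{16\cK^2}{e^2k^2}\dist^2(x^0).
\]
\end{theorem}

Variance reduction removes it while keeping a linear rate.

\begin{theorem}[L-SVRHG; corrected form of {[L, Theorem 6.4]}]\label{thm:bvr}
Let $\gamma\le1/(6\cL)$ and $\Phi^k=\dist^2(x^k)+\frac{4\gamma^2}pD(w^k)$. Then L-SVRHG satisfies
\[
\E\Phi^k\le\max\{1-\gamma\mu,\;1-p/2\}^k\,\Phi^0 .
\]
\end{theorem}

Under uniform sampling, $\Phi^k$ is the quantity bounded in [L]. The step-size printed there is $1/(6\LH)$, with which the method can diverge (Appendix~\ref{app:hyp}). The value $1/(6\cL)$ is the one that [L, Appendix E.2] gives for general sampling.

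\subsection{Stochastic Sufficiently Bilinear Games}

The results of this subsection use only \eqref{S} and \eqref{PL}. They therefore hold for sufficiently bilinear games, and also for bilinear games of any shape and rank.

\begin{theorem}[Constant step-size; {[L, Theorem 6.5]}]\label{thm:sc}
Under \eqref{ER}, SHGD with $0<\gamma\le\frac{\mu}{\LH(\mu+2\rho)}$ satisfies
\[
\E\cH(x^k)\le(1-\gamma\mu)^k\cH(x^0)+\frac{\LH\gamma\sigma^2}{\mu}.
\]
\end{theorem}

A full batch has $\sigma=\rho=0$ and $\cL=\LH$. Theorems~\ref{thm:bc} and~\ref{thm:sc} thus contain the deterministic rates of [L, Corollaries 6.2 and 6.6].

\begin{theorem}[Switching rule; {[L, Theorem 6.7]}]\label{thm:sd}
Assume \eqref{ER} and let $k^*=\frac{2\LH}\mu(1+\frac{2\rho}\mu)$. SHGD with the switching rule $\gamma=\frac{\mu}{\LH(\mu+2\rho)}$, $m=\lceil k^*\rceil$ satisfies, for all $k\ge1$,
\[
\E\cH(x^k)\le\frac{4\LH\sigma^2}{\mu^2k}+\frac{(k^*)^2}{e^2k^2}\cH(x^0).
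\]
\end{theorem}

We come to the main theorem.

\begin{theorem}[L-SVRHG with restart; {[L, Theorem 6.8]}]\label{thm:main}
Assume \eqref{NC}, let
\begin{equation}\label{steps}
\gamma\le\min\left\{\frac1{4\LH},\ \frac{p^{2/3}}{(36\LH\rnc)^{1/3}},\ \sqrt{\frac p{6\rnc}}\right\},
\end{equation}
and let $K+1\ge4/(\gamma\mu)$. Then
\[
\E\cH(y^t)\le4^{-t}\,\cH(y^0)\qquad\text{and}\qquad \E\|\nabla\cH(y^t)\|^2\le4^{-t}\,\|\nabla\cH(y^0)\|^2 .
\]
\end{theorem}

The bounds in [L] have $2^{-t}$. The main text of [L] writes $\rho$ in \eqref{steps}, while the statement proved in its Appendix E.3 has $\rnc$. The latter is the correct reading (Appendix~\ref{app:hyp}). Adding weights to our proof removes both the restart and the random output.

\begin{theorem}[L-SVRHG, last iterate]\label{thm:last}
Under \eqref{NC} and \eqref{steps}, L-SVRHG satisfies
\[
\E\cH(x^k)\le\big(1-\min\{\gamma\mu,\,p/3\}\big)^k\,\cH(x^0).
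\]
\end{theorem}

In a bilinear game $\nabla\cH_v$ is affine, so \eqref{NC} always holds for some $\rnc$. Theorem~\ref{thm:last} therefore covers every bilinear game that has a solution, even when \eqref{ES} fails.

\section{Conclusion and Extensions}

Linear convergence on sufficiently bilinear games rests on two elementary facts. A $2\times2$ matrix bounds the Jacobian from below, and the gap between the iterate and its reference point is a contracting sequence driven by the true gradient. The second fact does not involve the game, so Theorems~\ref{thm:main} and~\ref{thm:last} also apply to loopless SVRG on any smooth PL function that satisfies \eqref{NC}. Global smoothness of $\cH$ remains a real restriction, and relaxing it is a natural next step.

\appendix

\section{Proofs of Main Propositions}\label{app:props}

\subsection{Proof of Proposition~\ref{prop:b}}

Put $z=x-x^*$. The Jacobian is constant and $\xi(x)=\bJ z$. Hence $\cH(x)=\frac12z^\top\bJ^\top\bJ z$ and $\cX^*=x^*+\ker\bJ$. The nonzero eigenvalues of $\bJ^\top\bJ=\operatorname{diag}(\bA\bA^\top,\bA^\top\bA)$ lie in $[\mu,\LH]$. Diagonalizing this matrix gives \eqref{S}, \eqref{PL} and $2\cH\ge\mu\dist^2$.

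Let $\Pi$ be the orthogonal projector onto $(\ker\bJ)^\perp$. Expand $\dist^2(x-\gamma G)=\|\Pi z-\gamma\Pi G\|^2$ and use $\E\langle\Pi z,G\rangle=\langle\bJ\Pi z,\bJ z\rangle=2\cH(x)$ to obtain \eqref{stepdist}.\qed

\subsection{Proof of Proposition~\ref{prop:sb}}\label{app:sb}

Let $z=(z_1,z_2)$ and $\zeta=(\|z_1\|,\|z_2\|)\in\R^2$. Expanding the squares and applying Cauchy--Schwarz to the two cross terms gives
\[
\|\bJ^\top z\|^2=\|\bP z_1-\bB z_2\|^2+\|\bB^\top z_1-\bQ z_2\|^2\ \ge\ \zeta^\top\bM\zeta,
\qquad
\bM=\begin{pmatrix}\delta^2+\alpha^2&-2L\Delta\\-2L\Delta&\delta^2+\beta^2\end{pmatrix}.
\]
By \eqref{mu}, $\bM$ is positive definite, so $\lambda_{\min}(\bM)=\det\bM/\lambda_{\max}(\bM)\ge\det\bM/\tr\bM=\mu$. Thus $\|\bJ^\top z\|^2\ge\mu\|z\|^2$, and $z=\xi(x)$ gives \eqref{PL}.

For the second claim, write $h=\xi(y)-\xi(x)$. Then
\begin{equation}\label{taylor}
\cH(y)-\cH(x)-\langle\nabla\cH(x),y-x\rangle=\langle\xi(x),h-\bJ(x)(y-x)\rangle+\tfrac12\|h\|^2 .
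\end{equation}
Under \eqref{old}, the right side is at most $\frac12(C\bar S+\bar L^2)\|y-x\|^2$ in absolute value.\qed

\section{Proofs of Main Theorems}\label{app:thms}

Let $\E_k$ denote expectation given everything before step $k$. Every method has $\E_kG^k=\nabla\cH(x^k)$, so \eqref{S} gives the usual descent inequality
\begin{equation}\label{descent}
\E\cH(x^{k+1})\le\E\cH(x^k)-\gamma_k\E\|\nabla\cH(x^k)\|^2+\tfrac12\LH\gamma_k^2\,\E\|G^k\|^2 .
\end{equation}
All expectations below are finite by induction on $k$, because $\cH$ and $\|\nabla\cH\|^2$ grow at most quadratically.

\subsection{The Main Theorem (Theorem~\ref{thm:main})}\label{app:main}

Condition \eqref{steps} says that
\[
\rnc\gamma^2\le p/6,\qquad \LH\gamma\le1/4,\qquad \LH\rnc\gamma^3\le p^2/36 .
\]
Consider one run from a given $x^0$, continued for one extra step. For sequences of random vectors, use the norm $\tn z^2=\sum_{k=0}^K\E\|z^k\|^2$. Write $\tn{\nabla\cH}$ for the norm of $(\nabla\cH(x^k))_k$.

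\paragraph{The gradient controls the noise.}
Let $u^k=x^k-w^k$ be the gap and $\eps^k=G^k-\nabla\cH(x^k)$ the noise. Then $\E_k\eps^k=0$, and $\E_k\|\eps^k\|^2\le\rnc\|u^k\|^2$ by \eqref{NC}. Let $\theta_k=0$ if the coin at step $k$ resets the reference point, and $\theta_k=1$ otherwise. The update reads
\begin{equation}\label{split}
u^{k+1}=\big(\theta_ku^k-\gamma\eps^k\big)-\gamma\nabla\cH(x^k),\qquad u^0=0 .
\end{equation}
The noise is centered and independent of the coin, so the bracket contracts:
\[
\E\|\theta_ku^k-\gamma\eps^k\|^2=(1-p)\E\|u^k\|^2+\gamma^2\E\|\eps^k\|^2\le\big(1-\tfrac{5p}6\big)\E\|u^k\|^2 .
\]
Since $u^0=0$, the triangle inequality in \eqref{split} gives
\begin{equation}\label{triangle}
\tn u\ \le\ \tn{(u^{k+1})_k}\ \le\ \sqrt{1-5p/6}\;\tn u+\gamma\tn{\nabla\cH}.
\end{equation}
As $\sqrt{1-5p/6}\le1-p/4$, we get $\tn u\le(4\gamma/p)\tn{\nabla\cH}$. Therefore
\begin{equation}\label{gain}
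\LH\gamma\tn G^2=\LH\gamma\big(\tn{\nabla\cH}^2+\tn\eps^2\big)
\le\Big(\LH\gamma+\frac{16\LH\rnc\gamma^3}{p^2}\Big)\tn{\nabla\cH}^2\le\tn{\nabla\cH}^2,
\end{equation}
because $\frac14+\frac{16}{36}<1$.

\paragraph{Descent.}
Summing \eqref{descent} over $k=0,\dots,K$ and using \eqref{gain} and $\cH\ge0$ gives $\frac\gamma2\tn{\nabla\cH}^2\le\cH(x^0)$. The output $y$ is uniform among $x^0,\dots,x^K$, and $K+1\ge4/(\gamma\mu)$. With \eqref{PL} at both ends,
\[
2\mu\,\E\cH(y)\le\E\|\nabla\cH(y)\|^2=\frac{\tn{\nabla\cH}^2}{K+1}\le\frac\mu2\cH(x^0)\le\frac14\|\nabla\cH(x^0)\|^2 .
\]
So each run, conditionally on its starting point, contracts both $\cH$ and $\|\nabla\cH\|^2$ by $1/4$ in expectation.\qed

\subsection{The Last Iterate (Theorem~\ref{thm:last})}

Let $\eta=\min\{\gamma\mu,p/3\}$, take any $K\ge0$, and use the norm $\tn z^2=\sum_{k=0}^K(1-\eta)^{-k}\E\|z^k\|^2$. The only change in \eqref{triangle} is that its leftmost term becomes $\sqrt{1-\eta}\,\tn u$. Since
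\[
\sqrt{1-\eta}-\sqrt{1-5p/6}\ \ge\ \tfrac12(5p/6-\eta)\ \ge\ p/4,
\]
we still have $\tn u\le(4\gamma/p)\tn{\nabla\cH}$, and hence \eqref{gain}. By \eqref{descent} and \eqref{PL},
\[
\E\cH(x^{k+1})-(1-\eta)\E\cH(x^k)\le\tfrac\gamma2\big(\LH\gamma\,\E\|G^k\|^2-\E\|\nabla\cH(x^k)\|^2\big).
\]
Multiply by $(1-\eta)^{-k}$ and sum over $k=0,\dots,K$. The left side telescopes, and the right side is nonpositive by \eqref{gain}. Thus $\E\cH(x^{K+1})\le(1-\eta)^{K+1}\cH(x^0)$.\qed

\subsection{Convergence of SHGD (Theorems~\ref{thm:bc}, \ref{thm:bd}, \ref{thm:sc} and \ref{thm:sd})}

Let $G=X+Z$, where $X=\nabla\cH_v(x)-\nabla\cH_v(x^*)$ and $\E Z=0$. Then $\Var X=D(x)-\|\nabla\cH(x)\|^2$ and $\E\|G\|^2\le\|\nabla\cH(x)\|^2+2\Var X+2\E\|Z\|^2$. Together with \eqref{PL}, this gives
\begin{equation}\label{moment}
\E\|G\|^2\le2\E\|Z\|^2+
\begin{cases}
(4\cL-2\mu)\,\cH(x)&\text{under \eqref{ES}},\\
(1+2\rho/\mu)\,\|\nabla\cH(x)\|^2&\text{under \eqref{ER}}.
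\end{cases}
\end{equation}
Also $\cL\ge\mu$, because $\Var X\ge0$. For SHGD, $Z=\nabla\cH_v(x^*)$ and $\E\|Z\|^2=\sigma^2$.

Insert the first case of \eqref{moment} into \eqref{stepdist} and use $2\cH\ge\mu\dist^2$. Insert the second case into \eqref{descent} and use \eqref{PL}. Whenever $\gamma_k$ obeys the step-size bound of Theorem~\ref{thm:bc} or Theorem~\ref{thm:sc} respectively, the result is
\begin{equation}\label{rec}
r_{k+1}\le(1-\lambda_k)r_k+c\gamma_k^2,\qquad \gamma_k\mu\le\lambda_k\le1,
\end{equation}
with the following values:
\[
\begin{array}{l|ccc}
 & r_k & c & \lambda_k\\\hline
\text{Theorems~\ref{thm:bc} and~\ref{thm:bd}} & \E\dist^2(x^k) & 2\sigma^2 & \gamma_k\mu+(\gamma_k\mu)^2\\
\text{Theorems~\ref{thm:sc} and~\ref{thm:sd}} & \E\cH(x^k) & \LH\sigma^2 & \gamma_k\mu
\end{array}
\]

\paragraph{Constant step-size.} Summing a geometric series gives
\begin{equation}\label{geom}
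r_k\le(1-\gamma\mu)^kr_0+c\gamma^2/\lambda_0 .
\end{equation}
Since $\lambda_0\ge\gamma\mu$, this proves Theorems~\ref{thm:bc} and~\ref{thm:sc}.

\paragraph{Switching rule.} Put $\kappa=2/(\gamma\mu)$. Thus $\kappa=4\cK\ge4$ in Theorem~\ref{thm:bd} and $\kappa=k^*\ge2$ in Theorem~\ref{thm:sd}. Both theorems assert that
\begin{equation}\label{claim}
k^2r_k\le(\kappa/e)^2r_0+4ck/\mu^2 .
\end{equation}
For $k\le m+1$, multiply \eqref{geom} by $k^2$. The first term is bounded using $k^2e^{-2k/\kappa}\le(\kappa/e)^2$. The second is at most $4ck/\mu^2$ provided $k\le\kappa^2\lambda_0$. This holds in both cases:
\[
m+1\le\kappa+5\le2\kappa+4=\kappa^2\lambda_0,\qquad\text{respectively}\qquad m+1\le\kappa+2\le2\kappa=\kappa^2\lambda_0 .
\]
For $k>m\ge\kappa$ we have $\gamma_k\le\frac2{(k+1)\mu}\le\gamma$ and $1-\gamma_k\mu=\frac{k^2}{(k+1)^2}$. Hence \eqref{rec} applies and gives $(k+1)^2r_{k+1}\le k^2r_k+4c/\mu^2$. Induction proves \eqref{claim}.\qed

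\subsection{L-SVRHG on Bilinear Games (Theorem~\ref{thm:bvr})}

Apply \eqref{moment} with $Z=\nabla\cH_v(x^*)-\nabla\cH_v(w^k)+\nabla\cH(w^k)$. This vector is centered and satisfies $\E_k\|Z\|^2\le D(w^k)$. By \eqref{stepdist} and \eqref{ES},
\begin{align*}
\E_k\dist^2(x^{k+1})&\le\dist^2(x^k)-(4\gamma-4\cL\gamma^2)\cH(x^k)+2\gamma^2D(w^k),\\
\E_kD(w^{k+1})&\le(1-p)D(w^k)+2p\cL\,\cH(x^k).
\end{align*}
Add $4\gamma^2/p$ times the second line to the first. Since $4\gamma-12\cL\gamma^2\ge2\gamma$ and $2\cH\ge\mu\dist^2$,
\[
\E_k\Phi^{k+1}\le(1-\gamma\mu)\dist^2(x^k)+\Big(1-\frac p2\Big)\frac{4\gamma^2}pD(w^k).
\]
Taking expectations and iterating proves the theorem.\qed

\section{Connections with the Original Assumptions}\label{app:hyp}

This appendix accounts for the differences between our statements and those of [L]. None of it is used in the proofs above.

\paragraph{The bound on the vector field.}
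Suppose that the singular value bounds, \eqref{mu} and \eqref{old} all hold. The two-sided estimate of \eqref{taylor} and \eqref{PL} give
\[
\cH\big(x+\nabla\cH(x)/\LH\big)\ge(1+\mu/\LH)\,\cH(x).
\]
Since $\bJ$ is invertible, $\cH$ is not identically zero. Iterating shows that $\cH$ is unbounded, which contradicts $\cH<C^2/2$. This parallels the known conflict between bounded gradients and strong convexity \citep{nguyen}.

Definition~\ref{def:sb} has no such defect. On $\R^2$ take $g=x_1x_2+\varphi(x)$, where $\varphi\ne0$ is $C^\infty$, has compact support disjoint from both axes, and has sufficiently small second derivatives. Then \eqref{mu} holds, and \eqref{S} holds because $\cH$ is quadratic outside a compact set. The origin is a min-max solution, and $g$ is neither convex in $x_1$ nor concave in $x_2$.

\paragraph{Several solutions.}
Since $\cH$ vanishes on $\cX^*$, \eqref{ES} forces $\nabla\cH_v(x)=\nabla\cH_v(x^*)$ almost surely for each $x\in\cX^*$. So $D$ and $\sigma^2$ do not depend on the choice of $x^*$. In a bilinear game with uniform sampling, the pair $(i,i)$ then gives $\bJ_i^\top\bJ_iz=0$, hence $\bJ_iz=0$, for all $z\in\ker\bJ$. Every $\nabla\cH_{i,j}(x)$ is therefore orthogonal to $\ker\bJ$, and all iterates have the same nearest solution as $x^0$.

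\paragraph{The step-sizes of L-SVRHG.}
Take scalar players, $n=2$, $g_1=4sx_1x_2$ and $g_2=-2sx_1x_2$ with $s>0$. Use uniform sampling and any $x^0\ne0$. Then $\nabla\cH_v(x)=s^2Yx$, where $Y$ is uniform on the list $(16,-8,-8,4)$. Since $\E Y=1$ and $\E Y^2=100$, the best constants are
\[
\mu=\LH=s^2,\qquad\cL=100s^2,\qquad\rho=99s^2,\qquad\rnc=99s^4 .
\]
In particular, $\cL$ and $\rho$ exceed the largest smoothness constant $L_{\max}=16s^2$ of the $\cH_{i,j}$. The formula $\cL=\rho=L_{\max}$ quoted in [L, Section 6] is valid for convex components, and here $\cH_{1,2}$ is concave.

In \eqref{split} we have $\eps^k=s^2(Y-1)u^k$, which is centered given the past and the coin. Hence
\[
\E\|u^{k+1}\|^2\ge99\gamma^2s^4\,\E\|u^k\|^2,\qquad u^1=-\gamma s^2x^0 .
\]
With $\gamma=1/(6\LH)$ the growth factor is $99/36>1$. Since $\Phi^k=\|x^k\|^2+\frac{100}{9p}\|w^k\|^2\ge\frac12\|u^k\|^2$, we get $\E\Phi^k\to\infty$ for every $p$. So [L, Theorem 6.4] fails with its printed step-size.

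The same game satisfies Definition~\ref{def:sb}. If $\rho$ replaced $\rnc$ in \eqref{steps}, then for large $s$ one could take $\gamma=1/(4s^2)$ and $K=16$. The growth factor would exceed $6$, giving
\[
2\sum_{k=0}^{16}\E\|x^k\|^2\ge\E\|u^{16}\|^2\ge6^{15}\|x^0\|^2/16 .
\]
One run would then multiply $\E\cH$ by at least $6^{15}/544>1$. Thus \eqref{steps} must be read with $\rnc$, as in the appendix of [L].

\end{document}
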